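# A Short Proof of Optimality for Strategic Pricing via Proxy Customers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strategic pricing algorithm of Liu and Shell assigns robots to tasks by escalating the prices of contested tasks. This paper gives a short, self-contained proof that, for $n$ robots, $N\ge n$ tasks and arbitrary real utilities, the algorithm returns an optimal one-to-one assignment after at most $n-1$ stages, executed one at a time. The proof deletes a contested task and replaces all the robots that hold it by a single proxy. This leaves a smaller market of the same kind, and one induction takes the place of the usual reasoning about alternating trees, augmenting paths and repeated dual updates. The recursion also implements the algorithm in $O(n^2N)$ operations. For $N=n$ this improves the original $O(n^3\lg n)$ bound to the $O(n^3)$ of the classical assignment methods.**

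## I. Introduction

Markets are a natural way to divide tasks among robots: each robot picks the task it finds most profitable, and prices settle the disputes. Liu and Shell [1] proposed a method of this kind in which a merchant raises the prices of contested items just enough to interest some customer in another item. Their main result is that the method finds an optimal assignment in $O(n^3\lg n)$ time, with each stage involving only a clique of conflicting robots.

The easy part of such a result is that an assignment is optimal if it gives every customer a most profitable item and leaves only unpriced items unsold. The work lies in showing that the algorithm reaches this state, and reaches it quickly. The established proofs do so by following a growing tree of customers and items through a sequence of price changes.

We observe instead that *the customers competing for one item behave, towards the rest of the market, like a single customer*. That customer's task is to find another item for one of them. We can therefore delete the contested item, solve the smaller market, and price the deleted item afterwards. The only inequality needed to carry the induction is that nobody loses more profit than the customers who were competing for the deleted item.

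## II. Related Work

### A. Optimal Assignment Algorithms and Their Proofs

Strategic pricing [1], [2] belongs to the family of the Hungarian method [3] and the ascending auction of Demange, Gale and Sotomayor [4]. Its closest ancestor is the $O(n^3)$ algorithm of Dinic and Kronrod [5], which also starts from overloaded items and relieves them one unit at a time. Tomizawa [6] and Edmonds and Karp [7] treat the search within a stage as a shortest path computation. The certificate of optimality by prices is classical [3], [8].

The analysis in [1] invokes linear programming duality and priority queues. It does not verify in detail that customers keep preferred items through the escalations and transfers. The simplest complete argument we know for methods of this family is the textbook one, based on an alternating tree and an array of slacks; see [9], or [10] for a concise recent account. A machine-checked analysis of the Hungarian method [11] also uses alternating forests and cached slacks. Section VII compares our proof with the textbook argument.

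### B. Reductions to Smaller Problems

Deleting a vertex and merging its two neighbors is the degree-two rule of Karp and Sipser for maximum matching [12]. Our proxy is a weighted analogue, applied to the holders of an item rather than to all its neighbors. Alaei, Jain and Malekian [13] construct equilibria inductively by deleting a good or a buyer, but do not merge buyers. Carré [14] related shortest path methods to Gaussian elimination, and our recursion can be read in that spirit. Its key inequality is the counterpart of the fact that Dijkstra's algorithm [15] settles vertices in order of distance.

We have not seen the induction below elsewhere. The contribution is this proof; neither the underlying computation nor the cubic bound for the assignment problem is new.

## III. Preliminaries

A market has $n\ge1$ customers (robots), $N$ items (tasks), real utilities $u_{ij}$ and prices $p_j$. Customer $i$ *holds* one item $\varphi(i)$, which others may hold as well. An *assignment* is a one-to-one map $\sigma$ from customers to items. It is *optimal* if it maximizes $\sum_i u_{i\sigma(i)}$.

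***Definition** 3.1:* The *margin* of customer $i$ on item $j$ is $m_{ij}=u_{ij}-p_j$. An item of largest margin is *preferred* by $i$, and $i$ is *content* if it holds a preferred item.

***Definition** 3.2:* The *regret* of $i$ for item $j$ is $m_{i\varphi(i)}-m_{ij}$. The *loss* of $i$ during a procedure is the amount by which $m_{i\varphi(i)}$, its margin on whichever item it holds, decreases.

***Definition** 3.3:* An item is *vacant* if it has no holder, *occupied* if it has at least one, and *conflicted* if it has at least two.

## IV. The Strategic Pricing Algorithm

We restate the algorithm of [1].* The *clique* of a stage consists of the holders of the items in $\check T$. Ties may be broken arbitrarily throughout.

**Algorithm IV.1** MARKET_STAGE$(t)$

1. $\check T:=\{t\}$
2. **repeat**
3. &emsp;among pairs with $\varphi(i)\in\check T$ and $j\notin\check T$, choose $(i,j)$ of least regret $\delta$
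4. &emsp;raise the price of every item in $\check T$ by $\delta$
5. &emsp;$\xi_j:=i$; $\check T:=\check T\cup\{j\}$
6. **until** $j$ is vacant
7. **repeat** $i:=\xi_j$; exchange the values of $j$ and $\varphi(i)$ **until** $j=t$

**Algorithm IV.2** MARKET_MAIN

1. set all prices to $0$ and let every customer hold a preferred item
2. **for** $t:=1$ **to** $N$: **while** $t$ is conflicted, run MARKET_STAGE$(t)$

***Theorem** 4.1:* Let $n\le N$. For all real utilities and any tie-breaking, MARKET_MAIN halts with an optimal assignment after at most $n-1$ stages and $n(n-1)/2$ price escalations. It can be implemented with $O(n^2N)$ additions, subtractions and comparisons. A stage reads the utilities, and changes the holdings, of its clique only.

When robots outnumber tasks, the theorem applies to the transposed matrix, as in [1].

\*We make the initialization explicit, start each stage with a fresh clique, and omit the record $\Omega$, which the centralized algorithm never reads. Line 14 of Algorithm V.1 in [1] is read as testing the newly found item $\bar j$, as the accompanying text indicates.

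## V. The Proposed Proof

### A. Algorithm Description

We first write a stage recursively. Line 2 below creates the *proxy* $b$, and the market it leaves is called the *smaller market*.

**Algorithm V.1** PROXY_STAGE$(t)$

1. $H:=$ the holders of $t$
2. set aside $t$ and $H$, and add a customer $b$ whose utility for each remaining item $k$ is
$$u_{bk}:=\max_{h\in H}\,(u_{hk}-m_{ht})\tag{1}$$
3. let $b$ hold a preferred item $j$
4. **if** $j$ is now conflicted, run PROXY_STAGE$(j)$
5. $k:=\varphi(b)$; $L:=-m_{bk}$
6. remove $b$, restore $t$ and $H$, and raise $p_t$ by $L$
7. move to $k$ a member of $H$ that attained the maximum in (1) for $k$

In words, the proxy discovers the least sacrifice $L$ for which some holder of $t$ can go elsewhere. That holder goes, and those who stay pay $L$ more.

As an example, let three customers have utilities $(9,7,1)$, $(8,4,3)$ and $(5,6,2)$ for items $A,B,C$. Customers 1 and 2 start at $A$. Their proxy has utilities $(-2,-5)$ for $B,C$, so it joins customer 3 at $B$. The proxy for this new pair has utility $-3$ for the vacant item $C$. On the way back, $p_B$ rises by $3$ and the first proxy moves to $C$. Then $p_A$ rises by $5$ and customer 2 moves to $C$.

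### B. Analysis: One Stage

***Proposition** 5.1:* Suppose that every customer is content, $t$ is conflicted and some item is vacant. Then PROXY_STAGE$(t)$ halts, and afterwards:

- (a) every customer is content;
- (b) each original holder of $t$ has lost exactly $L\ge0$, the rise in $p_t$, and nobody has lost more;
- (c) $t$ has one holder fewer, one previously vacant item has one holder, and every other item has as many holders as before;
- (d) no price has fallen, and the previously vacant items keep their prices.

*Proof.* We use induction on the number of items. Write $m$ for initial margins and $m'$ for final ones. The members of $H$ are content, so by (1) the proxy starts with a margin $m_{bj}=-\delta\le0$.

If $j$ was vacant, Line 4 does nothing. Otherwise the smaller market satisfies the hypotheses, and $b$ is one of the holders of $j$. In either case, after Line 4 everybody in the smaller market is content and nobody there has lost more than $b$. The loss of $b$ is $L-\delta$, and it is nonnegative. Hence $0\le L-\delta\le L$.

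A customer outside $H$ has thus lost at most $L$, while its margin on $t$ has dropped by exactly $L$. So it remains content when $t$ is restored.

For $h\in H$ and any item $l\ne t$, equation (1) and the contentment of $b$ give
$$m'_{hl}-m_{ht}\;\le\;m'_{bl}\;\le\;m'_{bk}\;=\;-L\;=\;m'_{ht}-m_{ht}.\tag{2}$$
So $h$ still prefers $t$. For the member moved in Line 7, equality holds throughout (2) at $l=k$, so it prefers $k$ as well. This proves (a) and (b).

The proxy adds one holder to $j$. If $j$ was occupied, Line 4 passes this extra unit to a vacant item. Line 7 then replaces the proxy by a holder of $t$, which gives (c). Finally, outside Line 4 the only price change is the rise of $L\ge0$ on the occupied item $t$, which gives (d). ∎

### C. Analysis: Agreement with Price Escalation

***Proposition** 5.2:* Under the same hypotheses, the runs of MARKET_STAGE$(t)$ and PROXY_STAGE$(t)$ correspond, with suitable tie-breaking in either direction. Corresponding runs end with the same prices and holdings. They have one call for each escalation, and the items set aside are the items escalated.

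*Proof.* We again use induction on the number of items. By (1), the least regret in $H$ for an item $k\neq t$ is initially $-m_{bk}$. So the first pass of Algorithm IV.1 chooses a preferred item $j$ of $b$, the increment $\delta=-m_{bj}$, and a member $\xi_j\in H$ attaining (1) for $j$. If $j$ is vacant, both procedures raise $p_t$ by $\delta$ and move such a member to $j$.

Otherwise, compare the rest of the run with MARKET_STAGE$(j)$ in the smaller market, which by induction corresponds to the nested call in Line 4. After the first escalation, the least regret in $H$ for $k$ is $m_{bj}-m_{bk}$. This is the regret of $b$, and it remains so because $t$ and $j$ now rise together. The two runs therefore have the same choices, with $b$ standing for a member of $H$ that attains (1) for the item concerned. The prices other than $p_t$ agree. The price $p_t$ rises by $\delta$ plus the rise in $p_j$, and this sum is $L$ by Proposition 5.1(b) for the nested call.

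The transfers also agree until a holder of $j$ is moved, which ends the run in the smaller market. If that holder is $b$, the original run moves the member of $H$ for whom $b$ stands, and stops. If not, $b$ stays at $j$, and the original run moves $\xi_j\in H$ to $j$ and stops. In both cases this is Line 7 of Algorithm V.1. ∎

### D. Analysis: Global Optimality and Time Complexity

*Proof of Theorem 4.1.* By Proposition 5.2 we may run every stage as PROXY_STAGE. Initially all customers are content. Since $n\le N$, some item is vacant whenever there is a conflict. So Proposition 5.1 applies to each stage in turn. By (c), a stage creates no new conflict and increases the number of occupied items by one. A single sweep therefore removes all conflicts, in at most $n-1$ stages.

At the end $\varphi$ is an assignment and every customer is content. Occupied items never become vacant, so by (d) the prices are nonnegative and vanish on the unsold items. For any assignment $\sigma$,
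$$\sum_i u_{i\sigma(i)}=\sum_i m_{i\sigma(i)}+\sum_i p_{\sigma(i)}\le\sum_i m_{i\varphi(i)}+\sum_j p_j=\sum_i u_{i\varphi(i)}.$$
Thus $\varphi$ is optimal.

A stage that begins with $c$ occupied items makes at most $c$ calls, since each call sets aside a different one of them. The values of $c$ are distinct and less than $n$, so there are at most $n(n-1)/2$ escalations in all.

Within a stage, each of the $n$ customers and each of the at most $n$ proxies enters (1) at most once, at a cost of $O(N)$. The rest of a call also costs $O(N)$. A stage therefore takes $O(nN)$ operations, and the whole algorithm takes $O(n^2N)$. The only real customers whose utilities are read or whose holdings change are those in the sets $H$, and they form the clique. ∎

## VI. Algorithm Decentralization

The decentralized method of [1] divides Line 3 of Algorithm IV.1 among the clique. Each customer reports its own least regret, and a merchant takes the minimum. Theorem 4.1 allows arbitrary tie-breaking, so it covers this division of labor, provided that messages are delivered reliably and stages run one at a time. Several simultaneous ties can be processed in successive passes with $\delta=0$. We make no claim about concurrent stages, which [1] discusses informally.

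## VII. Comparison with Earlier Proofs

Table I lists what the textbook argument must establish about a stage, and what replaces each step here. Both proofs finish with the same cancellation of prices.

**TABLE I. Proof obligations for one stage**

| Alternating-tree proof | Proxy proof |
|---|---|
| Every dual update on the growing set preserves feasibility. | A call changes one price, once. |
| Tree edges stay tight through all later updates. | There is no tree, and the one tie needed is the equality in (2). |
| Parent pointers trace a simple path, along which the matching is switched. | A call moves one customer. |
| An auxiliary array tracks the current minimum slacks. | A proxy's utilities are written once and never updated. |

All four steps are replaced by Proposition 5.1. That proposition and Section V-D already give a complete proof for an optimal, cubic-time, ascending-price algorithm on square instances. Proposition 5.2 serves only to identify this algorithm with the loops printed in [1]. Simplicity is partly a matter of judgment, and our claim concerns the argument rather than the arithmetic: the proxy's row carries the same information as the classical slack array. The gain comes from treating that row as an ordinary customer, to whom the induction hypothesis applies.

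## VIII. Conclusions

A stage of strategic pricing reduces to a stage in a market with one item fewer. The resulting proof has three features:

i.) *One inductive invariant:* beyond contentment and the bookkeeping of holders and prices, it needs only that the holders of the contested item lose the most.

ii.) *Full generality:* real utilities, ties and surplus tasks require no separate treatment, and no external theorem is used.

iii.) *A direct time bound:* counting the rows that are merged gives $O(n^2N)$ operations, with no priority queue.
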